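# Counting Equations Can Sharpen Minima For Deep Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Dinh, Pascanu, Bengio and Bengio (2017) proved that a minimum of a deep rectifier network can be made arbitrarily sharp in many directions without changing the function it computes. If the Hessian has rank $r$ and the layers have $n_1,\dots,n_K$ weights, then rescaling the layers pushes $r-\min_k n_k$ eigenvalues above any threshold. Their proof uses a matrix square root, singular values and the multiplicative Horn inequalities. We prove the same theorem, with the same rescaling and the same constant, by solving one underdetermined linear system. The only other fact needed about matrices is that a real symmetric matrix has an orthonormal eigenbasis. We also give short proofs of their results on volume, spectral norm and trace. In an appendix we show that rescaling individual units removes the term $\min_k n_k$.

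## 1 Introduction

A popular explanation for the success of deep learning is that training finds *flat minima*, and that these generalize well (Hochreiter & Schmidhuber, 1997; Chaudhari et al., 2017; Keskar et al., 2017). Dinh et al. (2017) found a basic obstacle to this explanation: in a rectifier network, scale can be moved between layers, which alters the usual measures of flatness and alters no prediction. Their observation prompted scale-invariant definitions of flatness (e.g. Tsuzuku et al., 2019; Yi et al., 2019). It also led to studies of the trace and conditioning of the Hessian along a rescaling orbit (e.g. Vardhan et al., 2026; Sareen et al., 2026).

This paper concerns the proof of that obstacle. We take as the main theorem of Dinh et al. their Theorem 5, which covers every depth and many eigenvalues at once. Their argument computes the whole rescaled Hessian $DHD$, where $H$ is the original Hessian and $D$ is diagonal. It then passes to the singular values of $\sqrt H D$ and bounds them by citing the *multiplicative Horn inequalities* (Klyachko, 2000). We know of no simpler published proof. That citation could be replaced by the classical Weyl-type inequality for singular values of a product, which is the case actually used, or by two applications of Cauchy interlacing. Either change would still leave the decisive step to an eigenvalue comparison theorem.

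However, neither a comparison theorem nor the whole rescaled Hessian is needed. Along directions that leave one chosen layer untouched, the rescaling multiplies every curvature by the same number. If too few eigenvalues were large, counting linear equations would produce one such direction whose curvature is both large and small.

The rescaling we use is that of Dinh et al. Finding a test vector by counting dimensions is the standard device behind the Courant–Fischer, Weyl and interlacing theorems (see Ikebe et al., 1987; Horn & Johnson, 2013, Chapter 4). Our contribution is to observe that one such count, applied directly to the loss, proves the theorem.

## 2 Measures of flatness and sharpness

We keep the setting of Dinh et al. A parameter $\theta\in\mathbb R^n$ determines a scalar prediction function $f_\theta$. Parameters with the same prediction function are *observationally equivalent*, and so have the same generalization error. The loss $L(\theta)$ is continuous and depends on $\theta$ only through $f_\theta$. Minima may be local, and $\|\cdot\|$ is the Euclidean norm.

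**Definition 1.** For $\epsilon>0$, let $C(L,\theta,\epsilon)$ be the connected component of $\theta$ in the set $\{\theta' : L(\theta')<L(\theta)+\epsilon\}$. Its Lebesgue measure is the *volume $\epsilon$-flatness* of $\theta$.

Whenever we mention the Hessian $H$ at a minimum, we assume that $L$ is twice differentiable there. Then $H$ is symmetric and positive semi-definite, and we count its eigenvalues with multiplicity. Expanding a unit vector $v$ in an orthonormal eigenbasis shows that $v^\top Hv$ is a weighted average of the eigenvalues. An eigenvector orthogonal to $v$ receives weight zero in this average.

**Definition 2.** For $L\ge0$ and $\epsilon>0$, the *$\epsilon$-sharpness* of $\theta$ is
$$\max_{\|v\|\le\epsilon}\frac{L(\theta+v)-L(\theta)}{1+L(\theta)}.$$

## 3 A property of deep rectified networks

**Definition 3.** Let $K\ge2$, and let $\phi(z)=\max(z,0)$ act entrywise. The *deep rectified network* with weight matrices $\theta=(\theta_1,\dots,\theta_K)$ computes
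$$f_\theta(x)=\phi\big(\cdots\phi(x\cdot\theta_1)\cdots\theta_{K-1}\big)\cdot\theta_K .$$
Layer $k$ has $n_k$ weights, and $n=\sum_k n_k$. We write $v_k$ for the part of a vector $v\in\mathbb R^n$ that lies in layer $k$.

Since $\phi(cz)=c\,\phi(z)$ for $c>0$, multiplying one layer by $c$ multiplies $f_\theta$ by $c$. Hence the map $T_\alpha:(\theta_k)_k\mapsto(\alpha_k\theta_k)_k$ preserves $f_\theta$ whenever the $\alpha_k$ are positive with product $1$. Such maps are called *$\alpha$-scale transformations*. We need only the following ones.

**Definition 4.** Given a layer $k$ and $\beta>0$, let $S_\beta$ multiply layer $k$ by $\beta^{K-1}$ and divide every other layer by $\beta$.

The map $S_\beta$ is linear, invertible and preserves $L$. It therefore sends minima to minima and preserves twice differentiability. We write $H$ for the Hessian at $\theta$ and $H_\beta$ for the Hessian at $S_\beta\theta$.

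**Theorem 1.** *If $v_k=0$, then*
$$L(S_\beta\theta+v)=L(\theta+\beta v),\tag{1}$$
*and, when $H$ exists,*
$$v^\top H_\beta v=\beta^2\,v^\top Hv.\tag{2}$$

*Proof.* Since $v_k=0$, we have $S_\beta\theta+v=S_\beta(\theta+\beta v)$, which gives (1). For (2), replace $v$ by $tv$ in (1) and differentiate twice at $t=0$. ∎

## 4 Rescaling and flat minima

We treat the measures in the same order as Dinh et al. The main result is Theorem 4, and its proof does not use Theorems 2 and 3.

### 4.1 Volume $\epsilon$-flatness

Theorem 2 of Dinh et al. is the following statement for one hidden layer and nonzero weight matrices.

**Theorem 2.** *For every deep rectified network, every $\theta$ and every $\epsilon>0$, the set $C=C(L,\theta,\epsilon)$ has infinite volume.*

*Proof.* Take $k=K$. As a component of an open subset of $\mathbb R^n$, the set $C$ is open, so it has positive volume. The loss is constant on each curve $\beta\mapsto S_\beta\theta'$, so $S_2C=C$. Up to a null set, $C$ is the disjoint union of the shells
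$$C_j=\{\theta'\in C: 2^{-j-1}<\|\theta'_1\|\le2^{-j}\},\qquad j\in\mathbb Z,$$
and $S_2C_j=C_{j+1}$. With $d=\det S_2>0$, this gives
$$0<\operatorname{vol}(C)=\sum_{j\in\mathbb Z}d^{\,j}\operatorname{vol}(C_0).$$
Thus $\operatorname{vol}(C_0)>0$, and the sum diverges because $d^{\,j}+d^{-j}\ge2$. ∎

Summing in both directions removes the distinction between the cases $n_1=n_2$ and $n_1\ne n_2$ in the original proof.

### 4.2 Hessian-based measures

**Sharpest direction.** The case $K=2$ of the next statement is Theorem 4 of Dinh et al., together with their remark on the trace. Like them, we start from a positive diagonal entry. Identity (2) then replaces their passage through the Frobenius norm and the equivalence of norms.

**Theorem 3.** *Let $\theta$ be a minimum of a deep rectified network with $H\ne0$. For every $M>0$, there is an $\alpha$-scale transformation such that the Hessian at $T_\alpha\theta$ has spectral norm and trace greater than $M$.*

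*Proof.* The trace of $H$ is positive, so $e^\top He>0$ for some coordinate vector $e$. Choose a layer $k$ that does not contain this coordinate. By (2),
$$\operatorname{tr}H_\beta\ \ge\ \lambda_{\max}(H_\beta)\ \ge\ e^\top H_\beta e\ =\ \beta^2e^\top He,$$
which exceeds $M$ for large $\beta$. ∎

**Many directions.** We now prove the main theorem, which is Theorem 5 of Dinh et al.

**Theorem 4.** *Let $\theta$ be a minimum of a deep rectified network whose Hessian $H$ has rank $r$. For every $M>0$, there is an $\alpha$-scale transformation such that the Hessian at $T_\alpha\theta$ has at least $r-\min_k n_k$ eigenvalues greater than $M$.*

*Proof.* Let $k$ be a smallest layer. We may assume $r>n_k$. Let $\lambda$ be the least positive eigenvalue of $H$, and take $T_\alpha=S_\beta$ with $\beta^2\lambda>M$.

Suppose that $H_\beta$ has only $m<r-n_k$ eigenvalues greater than $M$. Impose the following homogeneous linear equations on $v\in\mathbb R^n$:

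- $v$ is orthogonal to the eigenvectors of these $m$ eigenvalues ($m$ equations);
- $v_k=0$ ($n_k$ equations);
- $v$ is orthogonal to $\ker H$ ($n-r$ equations).

There are fewer than $n$ equations, so some unit vector $v$ satisfies them all. The three conditions give, in order, the three relations
$$M\ \ge\ v^\top H_\beta v\ \overset{(2)}{=}\ \beta^2\,v^\top Hv\ \ge\ \beta^2\lambda .$$
This contradicts the choice of $\beta$. ∎

Nothing is lost quantitatively: the condition $\beta>\sqrt{M/\lambda}$ is exactly the one that Dinh et al. obtain from the Horn inequalities.

### 4.3 $\epsilon$-sharpness

For this measure the original argument is already short, and we record only that it is an instance of (1). Take $k=K$, $\beta>\|\theta_1\|/\epsilon$ and $v=(-\theta_1/\beta,0,\dots,0)$. Then $\|v\|<\epsilon$. The first layer of $\theta+\beta v$ vanishes, so this parameter computes the zero function and has loss $L(0)$. By (1), the $\epsilon$-sharpness of $S_\beta\theta$ is at least
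$$\frac{L(0)-L(\theta)}{1+L(\theta)}.$$

## 5 Discussion

The sharpness results of Dinh et al. for rectifier networks come from one identity: when one layer is held fixed, the loss around $S_\beta\theta$ is the loss around $\theta$ with distances divided by $\beta$. The complete proof of their main theorem consists of this identity and one count of equations. It involves no matrix square root, singular value or eigenvalue comparison theorem.

The count also explains the term $\min_k n_k$, which is the number of equations spent on holding a layer fixed. For the output layer this cost can be avoided, as Appendix A shows by a slightly longer argument.

## A Considering all nonzero eigenvalues

Nothing above depends on this appendix. Here we use the assumption that the output is scalar, along with two known ideas. Hidden units can be rescaled one at a time (Neyshabur et al., 2015), and continuous symmetries give null vectors of the Hessian at a critical point (e.g. Kunin et al., 2020). We have not seen the following consequence stated.

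**Theorem 5.** *Let $\theta$ be a minimum of a deep rectified network whose Hessian $H$ has rank $r$. For every $M>0$, there is an observationally equivalent minimum whose Hessian has rank $r$ and has all $r$ nonzero eigenvalues greater than $M$. If no entry of $\theta_K$ is zero, an $\alpha$-scale transformation achieves this.*

*Proof.* We may assume $r\ge1$. Write
$$f_\theta(x)=\sum_j a_j\,\phi\big(h(x)\cdot w_j\big).$$
Here the $a_j$ are the entries of $\theta_K$, the $w_j$ are the columns of $\theta_{K-1}$, and $h(x)$ is the input to layer $K-1$.

For each $j$, *mark* the coordinate $a_j$ if it is nonzero at the given minimum, and otherwise mark the coordinates of $w_j$. Let $R_\beta$ be the linear map that multiplies the marked coordinates by $\beta^{K-1}$ and divides all others by $\beta$. At every parameter it multiplies each summand by $\beta^{-(K-2)}\beta^{-1}\beta^{K-1}=1$, so it preserves the prediction function. If no $a_j$ is zero, then $R_\beta$ is $S_\beta$ with $k=K$.

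The Hessian $H'$ at the minimum $R_\beta\theta$ satisfies $R_\beta H'R_\beta=H$, so it has rank $r$. Let $F$ be the space of vectors whose marked coordinates vanish. For $v\in F$ we have $R_\beta v=v/\beta$, and hence $v^\top H'v=\beta^2v^\top Hv$.

We claim that $F+\ker H=\mathbb R^n$. If $L$ is constant on a smooth curve through $\theta$ with velocity $z$ there, then $\nabla L(\theta)=0$ and Taylor's formula give $z^\top Hz=0$. Since $H$ is positive semi-definite, $z\in\ker H$. We apply this to each unit $j$.

- If $a_j=0$, changing $w_j$ alone leaves $L$ constant. So the coordinate vectors of $w_j$ lie in $\ker H$.
- If $a_j\ne0$, the curve $t\mapsto(e^{-t}w_j,e^ta_j)$, with all other weights fixed, leaves $L$ constant. Its velocity at $t=0$ is a nonzero multiple of the coordinate vector of $a_j$, plus an element of $F$.

Thus every marked coordinate vector lies in $F+\ker H$, which proves the claim.

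We can therefore choose $V\subseteq F$ with $V\oplus\ker H=\mathbb R^n$. Then $\dim V=r$, and the minimum $\mu$ of $v^\top Hv$ over the unit sphere of $V$ is positive. Take $\beta^2\mu>M$. If fewer than $r$ eigenvalues of $H'$ exceeded $M$, some unit vector $v\in V$ would be orthogonal to all their eigenvectors. This would give $M\ge v^\top H'v\ge\beta^2\mu$, a contradiction. ∎
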